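\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,bm,natbib}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sparsifying the Fisher Linear Discriminant with Few Labels: A Sharp Low-Degree Threshold under Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The principal components of a pooled sample can be computed without labels, and their population versions make the Fisher discriminant sparse when the covariance is spiked. We ask how much unlabeled data an efficient rotation needs when the covariance is arbitrary. Consider two equally likely normal classes in $\R^p$ with a common unknown covariance and squared Mahalanobis distance $\gamma$. There are $n$ labeled and $m$ unlabeled observations, with $\gamma$ fixed and $\sqrt p\ll n\ll p$. We find a threshold at $mn^2=\frac29(1+4/\gamma)^6p^3$. If $mn^2$ exceeds it by any fixed factor, a polynomial-time procedure, tuned using only $\gamma$ and that factor, standardizes and rotates the data so that the discriminant concentrates on one coordinate. It attains the Bayes error asymptotically for every covariance matrix. If $mn^2$ falls short by any fixed factor then, on a family of well-conditioned models, every polynomial of degree $o(\min\{p/n,n/\sqrt p\})$ has vanishing correlation with the discriminant and with the label of a new observation. For such polynomials the unlabeled data multiply the effective number of labels by at most an explicit factor below $3/2$, and our procedure comes arbitrarily close to this factor. The negative result concerns low-degree polynomials; it is not a lower bound for all efficient algorithms.
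\end{abstract}

\section{Introduction}

Let a label $y$ take the values $\pm1$ with equal probability, and let $\bX\mid y\sim N(\bmu+y\bdelta/2,\bSigma)$ in $\R^p$, with $\bSigma$ positive definite. The Bayes classifier is Fisher's rule
\begin{equation}\label{fisher}
\psi_F(\bX)=\mathrm{sign}\{(\bX-\bmu)^\top\bbeta\},\qquad \bbeta=\bSigma^{-1}\bdelta .
\end{equation}
Its error is $\Phi(-\sqrt\gamma/2)$, where $\gamma=\bdelta^\top\bSigma^{-1}\bdelta$. With $n\ll p$ labeled observations the plug-in rule fails \citep{BL}. Sparse versions of linear discriminant analysis (LDA) succeed if $\bbeta$ is sparse \citep{CL,FFT}.

\citet{HDF} asked how far a non-sparse problem can be made sparse by a rotation. They proved that the eigenvectors of $\bSigma+\rho\bdelta\bdelta^\top$ sparsify $\bbeta$ when $\bSigma$ is spiked. For $\rho=1/4$ this matrix is the pooled covariance $\bSigma^{tot}$, so the rotation can be learned from unlabeled data and the labels can be saved for a small problem. \citet{CT} and \citet{BW} analyze principal component classifiers under spiked and factor structures. Without such structure, $\bSigma^{tot}$ may be the identity and say nothing about $\bbeta$. What does a sparsifying rotation cost then?

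Suppose that $m$ unlabeled observations are available in addition to the $n$ labeled ones. Their value is classical in fixed dimension \citep{ON,CC}, and has been studied in high dimension when the covariance is known \citep{LM,AN}. With unknown covariance, two extremes are understood. Labels alone give a consistent rule when $n\gg p$. Without labels, one can search for the direction of least kurtosis \citep{PP}. For well-separated classes, \citet{DDW} gave a spectral method that works with about $p^2$ observations and conjectured that no efficient method needs substantially fewer. Low-degree lower bounds for related detection problems support this conjecture \citep{MW,DH}.

In this paper we treat the range between these extremes. Put
\begin{equation}\label{lambda}
\tau=\frac{\gamma}{4+\gamma},\qquad \lambda=\lim\ \frac92\,\tau^6\,\frac{mn^2}{p^3}.
\end{equation}
For fixed $\gamma$ and $\sqrt p\ll n\ll p$ we prove the following.
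\begin{itemize}
\item If $\lambda>1$, a polynomial-time procedure reduces the problem to one coordinate and attains the Bayes error in the limit, whatever $\bSigma$ is.
\item If $\lambda<1$, there is a family of models with $\bSigma^{tot}=\bI$ on which polynomials of degree $o(\min\{p/n,n/\sqrt p\})$ have squared correlation at most $\{\kappa_*(\lambda)+o(1)\}\tau n/p$ with the discriminant. Here $\kappa_*(\lambda)<3/2$ is the smallest positive root of a cubic. Our procedure comes arbitrarily close to this value.
\end{itemize}
The labels alone give squared correlation about $\tau n/p$ on this family. Thus, as $m$ grows, the gain from unlabeled data rises slowly from $1$ to $3/2$ and then jumps to consistency. For example, $n=p^{3/4}$ labels and a constant times $p^{3/2}$ unlabeled observations suffice, although each sample is far below the size needed on its own.

The closest earlier result that we know is for the spiked tensor model. There \citet{RM} analyzed message passing with side information and found a threshold of the same kind for that algorithm. We know of no earlier sharp threshold for semi-supervised LDA with unknown covariance. Our lower bound starts from the cumulant method of \citet{SW}, which we extend to noise whose covariance depends on the signal. Sharp low-degree results for matrix and graph models were obtained by \citet{MoW} and \citet{SoW} through expansions over graphs. We use instead a recursion for the norms of all tilted moments of the signal, which gives the exact constant without counting graphs. The analysis of the procedure adapts the conditioning technique of \citet{Bo} and \citet{BM} to the hat matrix. Its last stage is the fixed-point iteration of \citet{HO}.

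Section 2 gives the lower bound and Section 3 the procedure. The proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_{op}$ for the spectral norm. All limits are taken as $p\to\infty$.

\section{A threshold for sparsifying rotations}

An invertible affine map brings any model to the canonical form
\begin{equation}\label{canon}
\bX=(\xi,G_2,\dots,G_p)^\top,\qquad \xi=\sqrt\tau\,y+\sqrt{1-\tau}\,G_1,
\end{equation}
where $G_1,\dots,G_p$ are standard normal and $y,G_1,\dots,G_p$ are independent. We measure a direction $w$ by $r(w)$, the correlation of $w^\top\bX$ with $\bbeta^\top\bX$ in the pooled population. In the coordinates (\ref{canon}), $r(w)=w_1/\|w\|$. The rule $\mathrm{sign}\{w^\top(\bX-\bmu)\}$ has error $\Phi(-\sqrt\tau r/\sqrt{1-\tau r^2})$.

Fix $\gamma_0>0$ and let $\tau_0=\gamma_0/(4+\gamma_0)$.

\medskip
{\bf Condition 1} (Few Labels): $n\to\infty$, $n/p\to0$ and $\frac92\tau_0^6mn^2/p^3\to\lambda\in(0,\infty)$.

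\medskip
{\bf Condition 2} (Isotropic Pooled Covariance): $\bmu=0$, $\bdelta=2\sqrt\tau\,v$ and $\bSigma=\bI-\tau vv^\top$, where $\tau=\tau_0$ and $v$ is uniform on the unit sphere.

\medskip
Under Condition 2, $\gamma=\gamma_0$, $\bbeta$ is a multiple of $v$, and $\bSigma$ has condition number $1+\gamma_0/4$. Also $\bSigma+\rho\bdelta\bdelta^\top=\bI+(4\rho-1)\tau vv^\top$. Every oracle rotation with $\rho\ne1/4$ therefore makes $\bbeta$ one-sparse, while the one that unlabeled data estimate has no preferred direction.

The following heuristic locates the threshold; the proofs do not use it. A label has squared correlation $\tau$ with $\xi$. If $r(w)^2=q$ is small, the third Hermite polynomial of the standardized score $w^\top\bX$ has squared correlation about $\frac23\tau^4q^3$ with $\xi$. Regressing both kinds of response on $p$ features should give a new direction with squared correlation
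\begin{equation}\label{se}
\Psi(q)=\tau\frac np+\frac{2\tau^4}{3}\,\frac mp\,q^3 .
\end{equation}
With $q=\kappa\tau n/p$, the equation $\Psi(q)=q$ becomes, in the limit,
\begin{equation}\label{cubic}
\kappa=1+\frac{4\lambda}{27}\kappa^3 .
\end{equation}
It has a positive root exactly when $\lambda\le1$. The smallest one, $\kappa_*(\lambda)$, increases continuously from $\kappa_*(0)=1$ to $\kappa_*(1)=3/2$.

Our first theorem shows that low-degree polynomials cannot pass a point where $\Psi(q)<q$. A \emph{polynomial of degree $D$} means a polynomial of total degree at most $D$ in the entries of all $n+m$ feature vectors. Its coefficients may depend arbitrarily on $\gamma$, the observed labels and independent randomness. Let $y_0$ be the hidden label of one of the unlabeled vectors. This covers the classification of a new observation, including scores that are nonlinear in it. Expectations include the average over $v$.

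\begin{theorem}\label{thm1}
Assume Condition 2 and $m\ge p$. Fix $\epsilon\in(0,1)$ and an integer $k\ge1$. Let $q=q_p>0$ and $D=D_p\ge1$ satisfy
\begin{equation}\label{barrier}
\Psi(q)\le(1-\epsilon)q,\qquad D=o\big(\min\{1/q,\ q\sqrt p\}\big).
\end{equation}
Then, uniformly over polynomials $F$ and $f$ of degree $D$ with values in $(\R^p)^{\otimes k}$ and $\R$ respectively,
\begin{align}
\E\ip{F}{v^{\otimes k}}&\le\{1+o(1)\}\,q^{k/2}\,(\E\|F\|^2)^{1/2},\label{lb1}\\
\E(y_0f)&\le\{1+o(1)\}\,(\tau q)^{1/2}\,(\E f^2)^{1/2}.\label{lb2}
\end{align}
\end{theorem}

The case $k=1$ concerns estimates of the discriminant. The case $k=2$ concerns estimates of a projection onto a few rotated coordinates: if $\E\|F\|^2\le s$, then $\E(v^\top Fv)\le\{1+o(1)\}q\sqrt s$.

\begin{corollary}\label{cor1}
Assume Conditions 1 and 2 with $\lambda<1$, and let $1\le D=o(\min\{p/n,n/\sqrt p\})$. Then (\ref{lb1}) and (\ref{lb2}) hold with $q=\kappa_*(\lambda)\tau n/p$.
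\end{corollary}

\begin{corollary}\label{cor2}
Assume Condition 2 and fix $c\in(0,1/4]$. If $n\le\sqrt p$, $p\le m\le p^{2-2c}$ and $1\le D=o(p^c)$, then (\ref{lb1}) and (\ref{lb2}) hold with $q=p^{c-1/2}$.
\end{corollary}

By Corollary \ref{cor2}, the exponent $2$ of the unsupervised barrier persists for polynomials until there are about $\sqrt p$ labels.

\medskip
{\bf Remark 1} (Sparsifying is as hard as estimating). Under Condition 2, suppose a rotation $\hat\bU$ puts a fixed fraction $c$ of $\|\hat\bU^\top v\|^2$ on some $s$ coordinates, where $s\log p=o(n)$. Take $n'$ further labeled observations with $s\log p\ll n'\ll n$; this does not change $\lambda$. The average of their $y_i\hat\bU^\top\bX_i$ is within $O_P(\sqrt{\log p/n'})$ of $\sqrt\tau\,\hat\bU^\top v$ in every coordinate. Keeping its $s$ largest coordinates gives a direction with $r\ge\sqrt c-o_P(1)$. So an efficient rotation to this level of sparsity would yield an efficient estimator with non-vanishing correlation.

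\medskip
{\bf Remark 2} (The obstacle is computational). With unlimited computation, $m/p\to\infty$ and $n\to\infty$ suffice. Standardize the data using half of the unlabeled sample. On the other half, minimize the average of $\cos(w^\top x)$ over unit vectors $w$. By symmetrization and contraction, this average is uniformly within $O_P(\sqrt{p/m})$ of $e^{(\tau r^2-1)/2}\cos(\sqrt\tau r)$, where $r=r(w)$. That function is strictly decreasing in $|r|$. Hence $|r|\to1$, and the labels determine the sign.

\section{A Two-Stage Procedure That Attains the Threshold}

To reach the constant in (\ref{lambda}), nearly all observations must be reused in several rounds. Stage one does this through the hat matrix, which does not depend on the coordinates and so removes $\bSigma$ from the analysis. Stage two finishes with a small reserve of observations.

Choose $\omega\in(0,1)$ and an integer $T$, and define
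\[
\sigma_\omega^2=e^{-\omega^2}(\sinh\omega^2-\omega^2)+\omega^8,\qquad
\Lambda=\frac{4\lambda}{27}\,(1-\omega)\,\frac{\omega^6e^{-\omega^2}}{6\sigma_\omega^2},
\]
\[
\kappa_0=1,\qquad \kappa_{t+1}=1+\Lambda\kappa_t^3 .
\]
Note that $\Lambda\to4\lambda/27$ as $\omega\to0$. Reserve $m'=\lfloor\omega m\rfloor$ unlabeled observations. Put the other $N=n+m-m'$ observations, centered at their mean, in the rows of a matrix $\mathcal X$. Let $\Pi$ be the orthogonal projection of $\R^N$ onto its column space.

\medskip
{\bf Stage one}: Let $u_0=f_0$ be the unit vector proportional to the centered labels on the labeled rows and equal to zero elsewhere. For $t=0,\dots,T-1$, do the following.
\begin{enumerate}
\item Let $z_t$ be the component of $\Pi u_t$ orthogonal to $u_t$, scaled to length $\sqrt N$. Form the scores $s_t=\sum_{j\le t}\ip{f_t}{u_j}z_j$.
\item Draw $d_t\sim N(0,\bI_N)$. Let $h_t$ be the normalized component of $\sin(\omega s_t)+\omega^4d_t$ orthogonal to $\bone,z_0,\dots,z_t$. The sine acts entrywise.
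\item Let $u_{t+1}$ be the normalized component of $h_t$ orthogonal to $u_0,\dots,u_t$. Let $f_{t+1}$ be the unit vector proportional to $u_0+(\Lambda\kappa_t^3)^{1/2}h_t$.
\end{enumerate}
Return the least squares coefficient $\tilde w=(\mathcal X^\top\mathcal X)^{-1}\mathcal X^\top f_T$.

\medskip
{\bf Stage two}: Compute the mean $\hat\bmu$ and covariance $\hat\bC$ of half of the reserve, and standardize by $x=\hat\bC^{-1/2}(\bX-\hat\bmu)$. Let $J=\lceil\{\log_2(p/n)\}^{1/2}\rceil$. From the other half form disjoint batches of sizes $M_j=\lfloor m'2^{-j-2}\rfloor$, $j=0,\dots,J$. Start from the unit vector $w_0\propto\hat\bC^{1/2}\tilde w$. Let $w_{j+1}$ be the normalized average over batch $j$ of $\chi_{w_j}(x)$, where
\[
\chi_w(x)=3\{(w^\top x)^2-1\}\,w-\{(w^\top x)^3-3w^\top x\}\,x .
\]
Let $\hat\bU$ be an orthogonal matrix with first column $w_{J+1}$. Classify a new observation by the sign of the first coordinate of $\hat\bU^\top x$.

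\medskip
If a normalization or inverse is undefined, return anything; this has probability tending to zero. The procedure takes $O(mp^2)$ arithmetic operations. For small $\omega$, the sine with its linear part removed imitates a cubic while remaining Lipschitz. The term $\omega^4d_t$ keeps the Gram--Schmidt step from degenerating.

The next two theorems hold along every sequence of parameters $(\bmu,\bdelta,\bSigma)$ with $\gamma\ge\gamma_0$. There is no restriction on the eigenvalues of $\bSigma$.

\begin{theorem}\label{thm2}
Under Condition 1, for fixed $\omega$ and $T$,
\[
r(\tilde w)\ge\{\sqrt{\kappa_T}-o_P(1)\}\sqrt{\tau_0n/p}.
\]
If $\lambda\le1$, then $\omega$ and $T$ can be chosen to make $\kappa_T$ arbitrarily close to $\kappa_*(\lambda)$.
\end{theorem}

\begin{theorem}\label{thm3}
Assume Condition 1 with $\lambda>1$. There are $\omega$ and $T$, depending only on $\lambda$ and $\gamma_0$, for which the following hold.
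\begin{enumerate}
\item[(i)] The Fisher discriminant $\bbeta_x$ of the standardized data satisfies
\[
\big\|\hat\bU^\top\bbeta_x/\|\bbeta_x\|-(1,0,\dots,0)^\top\big\|=o_P(1).
\]
\item[(ii)] The error of the classifier, given the training data, is $\Phi(-\sqrt\gamma/2)+o_P(1)$.
\end{enumerate}
\end{theorem}

Surplus unlabeled observations can be discarded, so Theorem \ref{thm3} also applies when the ratio in Condition 1 merely stays above some $\lambda>1$. The proof shows that $r(\hat w)\to1$ in probability for $\hat w=\hat\bC^{-1/2}w_{J+1}$. If $\bSigma^{tot}$ has bounded condition number, then (i) also holds for $\bbeta$ itself, with a rotation whose first column is $\hat w/\|\hat w\|$.

\medskip
{\bf Remark 3} (Scope). Corollary \ref{cor1} and Theorems \ref{thm2} and \ref{thm3} meet at the same threshold and the same gain $\kappa_*(\lambda)$. The lower bound is proved only for polynomials, and the procedure is not itself a polynomial. Reading the bound as a limit on all efficient algorithms relies on the low-degree heuristic \citep{Ho}. That heuristic is unproved, and it fails for essentially noiseless classes \citep{ZSWB}, which a fixed $\gamma$ excludes. We do not settle $\lambda=1$, or the constants when $n$ is of order $\sqrt p$ or $p$. Normality and equal class probabilities are used in both directions. The results are asymptotic, and we report no numerical study.

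\section{Appendix}

The proof of Theorem \ref{thm1} uses polynomials in auxiliary variables $t=(t_1,\dots,t_{n+m})$, with $t_i\in\R^p$. We give them the norm of \citet{Ba},
\[
\Big\|\sum_\nu c_\nu t^\nu\Big\|_*^2=\sum_\nu\nu!\,\|c_\nu\|^2,
\]
where the coefficients may be tensors. We write $Q_{\le d}$ for the part of a power series of degree at most $d$, which is zero if $d<0$. We write $Y[t_i^{\otimes\ell}]$ for the contraction of $\ell$ indices of $Y$ with $t_i$.

\begin{lemma}\label{lem1}
Let the polynomials $P_i$ and $P_{ij}$ have degree at most $D-1$, and let $Y$ have degree at most $D-\ell$, where $\ell\ge1$. For any set $A$ of sample indices,
\begin{align}
\Big\|\sum_it_i\otimes P_i\Big\|_*^2&\le(p+D)\sum_i\|P_i\|_*^2,\label{fa}\\
\Big\|\sum_{i,j}t_{ij}P_{ij}\Big\|_*^2&\le D\sum_{i,j}\|P_{ij}\|_*^2,\label{fb}\\
\Big(\sum_{i\in A}\|Y[t_i^{\otimes\ell}]\|_*^2\Big)^{1/2}&\le\big(\sqrt{|A|\,\ell!}+D^{(\ell+1)/2}\big)\|Y\|_*.\label{fc}
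\end{align}
\end{lemma}

{\bf Proof of Lemma \ref{lem1}}: For a scalar variable $t_e$, with $e=(i,j)$, multiplication by $t_e$ is adjoint to $\partial_e$. Hence
\[
\ip{t_eP}{t_{e'}Q}_*=1_{\{e=e'\}}\ip PQ_*+\ip{\partial_{e'}P}{\partial_eQ}_*,\qquad
\sum_e\|\partial_eP\|_*^2\le\deg(P)\|P\|_*^2 .
\]
The left side of (\ref{fa}) therefore equals $p\sum_i\|P_i\|_*^2+\sum_{i,i',j}\ip{\partial_{i'j}P_i}{\partial_{ij}P_{i'}}_*$. By Cauchy--Schwarz the second sum is at most $\sum_{i,i',j}\|\partial_{i'j}P_i\|_*^2\le(D-1)\sum_i\|P_i\|_*^2$. This proves (\ref{fa}), and (\ref{fb}) follows in the same way.

For (\ref{fc}), write $Y=Y_i^0+Y_i^1$, where $Y_i^1$ collects the monomials involving $t_i$. Since $Y_i^0$ is free of $t_i$, we have $\|Y_i^0[t_i^{\otimes\ell}]\|_*^2\le\ell!\,\|Y\|_*^2$. Applying (\ref{fb}) $\ell$ times gives $\|Y_i^1[t_i^{\otimes\ell}]\|_*^2\le D^\ell\|Y_i^1\|_*^2$. A monomial involves at most $D$ samples, so $\sum_i\|Y_i^1\|_*^2\le D\|Y\|_*^2$. Minkowski's inequality completes the proof.\hfill$\blacksquare$

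\medskip
Under Condition 2, multiply each labeled feature vector by its label, and let $\mathbf x$ be the concatenation of the resulting $n+m$ vectors. The triple $(\mathbf x,v,y_0)$ is independent of the observed labels. By conditioning on those labels and on any auxiliary randomness, it suffices to treat fixed polynomials of $\mathbf x$.

\begin{lemma}\label{lem2}
Assume Condition 2 and $D=o(\sqrt p)$. Let $W$ be a bounded random tensor with $\E(We^{t^\top\mathbf x})=Q(t)\,\E e^{t^\top\mathbf x}$ near $t=0$. Then every polynomial $F(\mathbf x)$ of degree $D$ satisfies
\[
\E\ip FW\le\{1+o(1)\}\,\|Q_{\le D}\|_*\,(\E\|F\|^2)^{1/2}.
\]
\end{lemma}

{\bf Proof of Lemma \ref{lem2}}: Write $Q=\sum_\nu Q_\nu t^\nu$. Apply $F(\partial_t)$ to the assumed identity at $t=0$. Leibniz's rule gives $\E\ip FW=\sum_\nu\ip{Q_\nu}{\E\partial^\nu F}$. By Cauchy--Schwarz, it remains to prove for each scalar component $f$ of $F$ that
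\begin{equation}\label{bessel}
\sum_\nu\frac{(\E\partial^\nu f)^2}{\nu!}=\sum_{d\le D}\frac{\|\E\nabla^df\|^2}{d!}\le\{1+o(1)\}\E f^2 .
\end{equation}
Given $v$ and all hidden labels, $\mathbf x$ is normal with covariance $\Gamma=\bI_{n+m}\otimes\bSigma$. Let $H_d$ be the conditional expectation of $\nabla^df$. The Hermite expansion gives
\[
\E f^2=\sum_d\frac1{d!}\E\|(\Gamma^{1/2})^{\otimes d}H_d\|^2 .
\]
For a unit tensor $A$, Cauchy--Schwarz gives
\[
\ip A{\E H_d}^2\le\E\ip A{(\Gamma^{-1})^{\otimes d}A}\ \E\|(\Gamma^{1/2})^{\otimes d}H_d\|^2 .
\]
The first factor is at most $\|\E(\bSigma^{-1})^{\otimes d}\|_{op}$, and $\bSigma^{-1}=\bI+(\gamma/4)vv^\top$. If $v'$ is an independent copy of $v$, the Frobenius norm of $\E(vv^\top)^{\otimes j}$ is $(\E\ip v{v'}^{2j})^{1/2}\le(j/p)^{j/2}$. Thus, for $d\le D$,
\[
\|\E(\bSigma^{-1})^{\otimes d}\|_{op}\le1+\sum_{j\ge1}\binom dj\Big(\frac\gamma4\Big)^j\Big(\frac jp\Big)^{j/2}\le\sum_{j\ge0}\Big(\frac{e\gamma D}{4\sqrt p}\Big)^j=1+o(1).
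\]
This proves (\ref{bessel}).\hfill$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm1}}: By (\ref{barrier}), $Dq\to0$, $D=o(\sqrt p)$, $n=O(pq)$ and $mq^3=O(pq)$. Denote the fixed order in the statement by $k_0$.

{\bf Part I: a recursion.} Let $L$ and $U$ be the labeled and unlabeled indices, and put $s_i=t_i^\top v$. Then $\E(e^{t^\top\mathbf x}\mid v)=e^{\|t\|^2/2+V}$, where
\[
V=\sum_{i\in L}\Big(\sqrt\tau s_i-\frac{\tau s_i^2}2\Big)+\sum_{i\in U}\Big(\log\cosh(\sqrt\tau s_i)-\frac{\tau s_i^2}2\Big).
\]
Define $\E_t(\cdot)=\E_v(\,\cdot\,e^V)/\E_ve^V$ and $K^{(k)}(t)=\E_tv^{\otimes k}$. These functions are analytic near $t=0$. The series in Lemma \ref{lem2} for $W=v^{\otimes k}$ is $K^{(k)}$.

We have $\nabla_vV=\sum_i\phi_i(s_i)t_i$, where $\phi_i(s)=\sqrt\tau-\tau s$ for $i\in L$, and
\[
\phi_i(s)=\sqrt\tau\tanh(\sqrt\tau s)-\tau s=-\frac{\tau^2}3s^3+\sum_{\ell\ge5}c_\ell s^\ell,\qquad|c_\ell|\le1,
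\]
for $i\in U$. Put $P_i^{(k)}=\E_t\{\phi_i(s_i)v^{\otimes k}\}$. A term $s^\ell$ of $\phi_i$ contributes $K^{(k+\ell)}[t_i^{\otimes\ell}]$ to $P_i^{(k)}$.

Integration by parts on the sphere states that $\E_v\partial_jG=\E_v[v_j\{(p-1)G+v^\top\nabla G\}]$ for smooth $G$. Take $G=v^{\otimes(k-1)}e^V$ and divide by $\E_ve^V$. For $k\ge1$ this gives
\begin{equation}\label{sd}
(p+k-2)K^{(k)}=\sum_{l=2}^k\bI_{1l}\otimes K^{(k-2)}+\sum_it_i\otimes P_i^{(k-1)}-\sum_iP_i^{(k+1)}[t_i].
\end{equation}
Here $\bI_{1l}$ is the identity matrix placed in indices $1$ and $l$. Its Euclidean norm is $\sqrt p$.

{\bf Part II: induction.} We claim that, for large $p$,
\begin{equation}\label{claim}
\|K^{(k)}_{\le d}\|_*\le q^{k/2}\qquad\text{whenever } d\le D\text{ and }k+d\le D+k_0 .
\end{equation}
This is clear for $k=0$ and for $d<0$. We use induction on $d$ and, for fixed $d$, on $k$. When (\ref{sd}) is truncated at degree $d$, its right side involves $K^{(k-2)}_{\le d}$ and terms $K^{(k')}_{\le d'}$ with $d'<d$ and $k'+d'\le k+d$. All of them are covered by the induction hypothesis.

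For $l\in\{k-1,k+1\}$, inequality (\ref{fc}) now gives
\begin{align*}
\Big(\sum_{i\in L}\|(P_i^{(l)})_{\le d-1}\|_*^2\Big)^{1/2}&\le q^{l/2}\big\{\sqrt{\tau n}+(\sqrt n+D)\sqrt q\big\},\\
\Big(\sum_{i\in U}\|(P_i^{(l)})_{\le d-1}\|_*^2\Big)^{1/2}&\le q^{l/2}\Big\{\frac{\tau^2}3\sqrt{6mq^3}+\sum_{5\le\ell\le D}\sqrt{m\,\ell!\,q^\ell}+\sqrt D\sum_{\ell\ge3}(Dq)^{\ell/2}\Big\}.
\end{align*}
Since $Dq\to0$, the last two sums contribute $O(\sqrt mq^{5/2})$ and $o(D\sqrt q)$. Thus every term in braces, except the first in each line, is $o(\sqrt{pq})$. The squares of the two leading terms add up to $p\Psi(q)$. Hence
\[
\Big(\sum_i\|(P_i^{(l)})_{\le d-1}\|_*^2\Big)^{1/2}\le q^{l/2}\sqrt{pq}\,\{\sqrt{1-\epsilon}+o(1)\},
\]
where $o(1)$ does not depend on $k$ or $d$. Apply (\ref{fa}) and (\ref{fb}) to the last two sums in (\ref{sd}). We obtain
\[
\|K^{(k)}_{\le d}\|_*\le\frac{q^{k/2}}{p-1}\Big[\frac{(k-1)\sqrt p}{q}+\big\{\sqrt{p(p+D)}+q\sqrt{pD}\big\}\{\sqrt{1-\epsilon}+o(1)\}\Big].
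\]
Because $k\le D+k_0=o(q\sqrt p)$, the right side is at most $q^{k/2}\{\sqrt{1-\epsilon}+o(1)\}$. This proves (\ref{claim}), and Lemma \ref{lem2} gives (\ref{lb1}).

{\bf Part III: labels.} For $W=y_i$ with $i\in U$, the series in Lemma \ref{lem2} is $Q_i=\E_t\tanh(\sqrt\tau s_i)$. By symmetry, $\|(Q_i)_{\le D}\|_*$ is the same for all $i\in U$. Expand the hyperbolic tangent, use (\ref{fc}) and (\ref{claim}), and divide by $\sqrt m$. This gives
\[
\|(Q_i)_{\le D}\|_*\le\sqrt{\tau q}\Big(1+\frac D{\sqrt m}\Big)+\sum_{3\le\ell\le D}\Big(\sqrt{\ell!}+\frac{D^{(\ell+1)/2}}{\sqrt m}\Big)q^{\ell/2}=\{1+o(1)\}\sqrt{\tau q},
\]
since $m\ge p$. Lemma \ref{lem2} gives (\ref{lb2}).\hfill$\blacksquare$

\medskip
{\bf Proof of Corollaries \ref{cor1} and \ref{cor2}}: Condition 1 implies $m/p\to\infty$. The function $\kappa-1-4\lambda\kappa^3/27$ is concave, vanishes at $\kappa_*(\lambda)$, and equals $(1-\lambda)/2>0$ at $3/2$. So (\ref{barrier}) holds for large $p$ with $q=\kappa\tau n/p$, for each fixed $\kappa\in(\kappa_*(\lambda),3/2]$. Letting $\kappa$ decrease to $\kappa_*(\lambda)$ proves Corollary \ref{cor1}. In Corollary \ref{cor2}, $\Psi(q)/q\le p^{-c}+2/3$ and $\min\{1/q,q\sqrt p\}=p^c$.\hfill$\blacksquare$

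\medskip
The remaining proofs use two standard facts. First, for $M\ge p$ independent centered isotropic vectors in $\R^p$ with bounded sub-Gaussian norm, the sample mean has norm at most $C\sqrt{p/M}$ and the sample covariance is within $C\sqrt{p/M}$ of $\bI$ in spectral norm, with probability tending to one \citep[Theorems 3.1.1 and 4.6.1]{Ve}. This applies to (\ref{canon}) uniformly in $\tau$.

Second, consider functions indexed by a bounded set of fixed dimension. Suppose they are Lipschitz in the index, and that the envelope and the Lipschitz constant have bounded second moments. Then their sample means over $N$ independent observations are uniformly within $O_P(N^{-1/2})$ of their expectations \citep[Example 19.7 and Corollary 19.35]{vdV}.

\begin{lemma}\label{lem3}
Let $\mathcal G$ be a uniformly distributed $d$-dimensional subspace of an $M$-dimensional Euclidean space, with $1\le d\le M-1$, and let $u\ne0$ be fixed. Then
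\[
P_{\mathcal G}u=Bu+\sqrt{B(1-B)}\,\|u\|\,\zeta,
\]
where $B\sim\mathrm{Beta}(d/2,(M-d)/2)$ and, independently, $\zeta$ is a uniform unit vector orthogonal to $u$. Given $(B,\zeta)$, the space $\mathcal G\cap\{u,\zeta\}^\perp$ is a uniform $(d-1)$-dimensional subspace of $\{u,\zeta\}^\perp$.
\end{lemma}

{\bf Proof of Lemma \ref{lem3}}: Put $B=\|P_{\mathcal G}u\|^2/\|u\|^2$. It has the law of the squared norm of $d$ coordinates of a uniform unit vector. Invariance under the orthogonal maps fixing $u$ gives the law of $\zeta$. The plane spanned by $u$ and $\zeta$ is invariant under $P_{\mathcal G}$ and meets $\mathcal G$ in a line. Invariance under the maps fixing this plane pointwise gives the last claim.\hfill$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm2}}: The vectors $u_t,z_t,h_t,f_t$ depend on the features only through $\Pi$. Hence $r(\tilde w)$ is unchanged by invertible affine maps, and we may assume (\ref{canon}). Now let $\xi\in\R^N$ denote the first column of the uncentered data matrix. Put $\alpha=n/p$. By Condition 1,
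\begin{equation}\label{orders}
\alpha\to0,\qquad p/N\asymp\alpha^2,\qquad N\alpha^3\asymp n\to\infty .
\end{equation}

{\bf Part I: conditioning.} Let $\mathcal R_t$ be the span of $\bone$ and $u_j,z_j$ for $j<t$. By induction, these vectors are mutually orthogonal, $\mathcal R_t$ is invariant under $\Pi$, and $u_t\perp\mathcal R_t$. Let $\xi_t$ be the component of $\xi$ orthogonal to $\mathcal R_t$. The centered $\xi$ lies in the range of $\Pi$, so $\Pi\xi_t=\xi_t$. Let $\mathcal S_t=\mathcal R_t+\mathrm{span}(\xi)$.

Condition on $\xi$, the labels, and $(\Pi u_j,d_j)$ for $j<t$. These determine $u_t$. The intersection of the range of $\Pi$ with $\mathcal S_t^\perp$ is then a uniform subspace of dimension $p-1-t$ in a space of dimension $N-2-2t$. For $t=0$ this holds because the other columns are independent standard normal vectors. Lemma \ref{lem3} carries it from $t$ to $t+1$, and also gives
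\begin{equation}\label{response}
\Pi u_t=\theta_t\xi_t+B_tu_t'+\sqrt{B_t(1-B_t)}\,\|u_t'\|\,\frac{g_t'}{\|g_t'\|},
\end{equation}
where
\[
\theta_t=\frac{\ip\xi{u_t}}{\|\xi_t\|^2},\qquad u_t'=u_t-\theta_t\xi_t,\qquad B_t=\{1+o_P(1)\}\frac pN .
\]
On an enlarged probability space, $g_t'$ is the component orthogonal to $\mathcal S_t+\mathrm{span}(u_t)$ of a vector $g_t\sim N(0,\bI_N)$ that is independent of the past. Thus $\xi,g_0,g_1,\dots$ are independent, and $\|g_t-g_t'\|=O_P(1)$.

{\bf Part II: the vectors $z_t$.} Put $\ell_t=\ip\xi{f_t}/\sqrt{\tau_0n}$. We prove the following by induction on $t$.
\begin{enumerate}
\item[(a)] $\ip\xi{u_j}=O_P(\sqrt n)$ for $j\le t$, and $\ell_t\ge\sqrt{\kappa_t}-o_P(1)$.
\item[(b)] There are random $a_j=\{1+o_P(1)\}\ip\xi{u_j}/\sqrt p$ such that, with $\tilde z_j=a_j\xi+g_j$,
\[
(z_0,\dots,z_t)=(\tilde z_0,\dots,\tilde z_t)\{\bI+o_P(1)\}+\Delta_t,\qquad\|\Delta_t\|_{op}=o_P(\sqrt n).
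\]
\end{enumerate}
For $t=0$, (a) follows from $\ip\xi{u_0}=\{1+o_P(1)\}\sqrt{\tau n}$.

Assume (a) at $t$ and, if $t>0$, (b) at $t-1$. For $j<t$ we have $a_j=O_P(\sqrt\alpha)$ and $\ip\xi{z_j}/N=O_P(\sqrt\alpha)$. Hence $\|\xi_t\|^2/N\to1$ and $\|u_t'\|\to1$ in probability. By (\ref{response}), $z_t$ is a positive multiple of
\[
g_t'+a_t\Big\{\xi-\bar\xi\bone-\sum_{j\le t}\ip\xi{u_j}u_j-\sum_{j<t}\frac{\ip\xi{z_j}}Nz_j\Big\},
\]
where $\bar\xi$ is the mean of the entries of $\xi$ and $a_t$ has the form stated in (b). This vector has norm $\{1+o_P(1)\}\sqrt N$. The coefficients of the $z_j$ are $O_P(\alpha)$. The terms in $\bone$ and $u_j$, together with $g_t'-g_t$, have norm $O_P(1+\sqrt{\alpha n})=o_P(\sqrt n)$. This proves (b) at $t$.

{\bf Part III: the vectors $h_t$.} Assume (a) and (b) at $t$, and write $a=(a_0,\dots,a_t)^\top$. The unit vector $f_t$ lies in the span of $u_0,\dots,u_t$. Hence
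\[
s_t=\tilde s+e,\qquad\tilde s=\sum_jc_j\tilde z_j,\qquad\|e\|=o_P(\sqrt n),
\]
where $c_j=\ip{f_t}{u_j}+o_P(1)$. In particular,
\[
\|c\|=1+o_P(1),\qquad b:=a^\top c=\ell_t\sqrt{\tau_0\alpha}+o_P(\sqrt\alpha)=O_P(\sqrt\alpha).
\]
Let $P$ project orthogonally off $\bone,z_0,\dots,z_t$, and let $\tilde P$ project off $\bone,\tilde z_0,\dots,\tilde z_t$. Both spanning sets have singular values $\{1+o_P(1)\}\sqrt N$. So (b) gives $\|P-\tilde P\|_{op}=o_P(\sqrt{n/N})$.

Put $\xi^\circ=(\xi-\sum_ja_jg_j)/(1+\|a\|^2)$. Then $\xi-\xi^\circ$ is in the span of the $\tilde z_j$. Also $\xi^\circ$ has inner product $O_P(\sqrt N)$ with $\bone$ and with each $\tilde z_j$, because the terms of order $N$ cancel. Therefore $\|\tilde P\xi-\xi^\circ\|=O_P(1)$. The sine is bounded and Lipschitz, and $d_t$ is independent of $P\xi$. It follows that
\begin{equation}\label{num}
\ip\xi{P\{\sin(\omega s_t)+\omega^4d_t\}}=\ip{\xi^\circ}{\sin(\omega\tilde s)}+o_P(\sqrt{nN}).
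\end{equation}

The second standard fact, applied uniformly over bounded $(a,c)$, shows that the inner product on the right is $NS(a,c)+O_P(\sqrt N)$. Here $S(a,c)$ is the expectation of one summand for nonrandom $a$ and $c$. Let $\xi_*$ be distributed as one entry of $\xi$, and put $x=\omega b$. Gaussian integration by parts and the formula $\E\cos(x\xi_*)=e^{-(1-\tau)x^2/2}\cos(\sqrt\tau x)$ give
\begin{align*}
(1+\|a\|^2)S(a,c)&=e^{-\omega^2\|c\|^2/2}\,\E\{\xi_*\sin(x\xi_*)-x\cos(x\xi_*)\}\\
&=e^{-\omega^2\|c\|^2/2-(1-\tau)x^2/2}\{\sqrt\tau\sin(\sqrt\tau x)-\tau x\cos(\sqrt\tau x)\}.
\end{align*}
The last factor is $\tau^2x^3/3+O(x^5)$. By (\ref{orders}), the quantity in (\ref{num}) is thus
\[
\frac N3\tau^2\omega^3e^{-\omega^2/2}\,b^3+o_P(\sqrt{nN}).
\]

Next, $\|s_t-\sum_jc_jg_j\|=o_P(\sqrt N)$, and $P$ is within $o_P(1)$ of the projection off $\bone,g_0,\dots,g_t$. For a standard normal $G$,
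\[
\E\sin^2(\omega G)-\{\E\, G\sin(\omega G)\}^2=e^{-\omega^2}(\sinh\omega^2-\omega^2).
\]
The same uniform law gives $\|P\{\sin(\omega s_t)+\omega^4d_t\}\|^2/N\to\sigma_\omega^2$ in probability. Combining these facts with the definition of $\Lambda$, we obtain
\begin{equation}\label{ht}
\frac{\ip\xi{h_t}}{\sqrt{\tau_0n}}=\Big(\frac\tau{\tau_0}\Big)^2\sqrt\Lambda\,\ell_t^3+o_P(1).
\end{equation}

Since $Pu_0=u_0$ and $u_0$ has at most $n$ nonzero entries, $\ip{u_0}{h_t}=O_P(\sqrt{n/N})=o_P(1)$. As $\tau\ge\tau_0$, (a) and (\ref{ht}) give
\[
\ell_{t+1}\ge\frac{1+\Lambda\kappa_t^3}{(1+\Lambda\kappa_t^3)^{1/2}}-o_P(1)=\sqrt{\kappa_{t+1}}-o_P(1).
\]
Because $d_t$ is independent of all earlier vectors, the component of $h_t$ orthogonal to $u_0,\dots,u_t$ has norm at least $\omega^4/\sigma_\omega-o_P(1)$. With (a) and (\ref{ht}), this gives $\ip\xi{u_{t+1}}=O_P(\sqrt n)$. Hence (a) holds at $t+1$.

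{\bf Part IV: the output.} The vectors $\Pi u_j$, $j\le T$, are mutually orthogonal. By (\ref{response}),
\[
\|\Pi u_j\|^2=\ip{u_j}{\Pi u_j}=\theta_j\ip\xi{u_j}+B_j\|u_j'\|^2=\{1+o_P(1)\}p/N .
\]
Thus $\|\mathcal X\tilde w\|^2=\|\Pi f_T\|^2=\{1+o_P(1)\}p/N$. Since $\|\mathcal X^\top\mathcal X/N-\bI\|_{op}=O_P(\alpha)$, we get $\|\tilde w\|=\{1+o_P(1)\}\sqrt p/N$. The first normal equation gives $\tilde w_1=\ip\xi{f_T}/N+O_P(\alpha)\|\tilde w\|$. Therefore
\[
r(\tilde w)=\{1+o_P(1)\}\ell_T\sqrt{\tau_0\alpha}+O_P(\alpha),
\]
which is the asserted bound.

The sequence $\kappa_t$ increases to the smallest positive root of $\kappa=1+\Lambda\kappa^3$ if $\Lambda\le4/27$, and to infinity otherwise. The last assertion follows from $\Lambda\to4\lambda/27$ and the continuity of $\kappa_*$.\hfill$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm3}}: Choose $\omega$ so that $\Lambda>4/27$. Below, the constants $c,c',C$ depend on $\lambda$, $\gamma_0$ and $\omega$, but not on $T$. We again write $\alpha=n/p$.

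Condition on stage one and on $\hat\bmu,\hat\bC$. A standardized observation has the form $x=\eta+y\theta+\text{centered normal noise}$, with pooled covariance $\bI+A$. With probability tending to one,
\[
\|\eta\|+\|A\|_{op}\le C\alpha,\qquad\|\theta\|^2=\tau\{1+O(\alpha)\}.
\]
Put $r_j=\ip{w_j}\theta/\|\theta\|$. Then $r_0=\{1+O(\alpha)\}r(\tilde w)$. Since $\kappa_T\to\infty$ as $T\to\infty$, Theorem \ref{thm2} shows that for any prescribed $K$ we can fix $T$ so that $r_0\ge\sqrt{K\alpha}$ with probability tending to one.

For a unit vector $w$, $-\chi_w(x)$ is the value at $t=0$ of $\nabla_t(w^\top\nabla_t)^3e^{t^\top x-\|t\|^2/2}$. Moreover
\[
\E e^{t^\top x-\|t\|^2/2}=\exp\Big\{t^\top\eta+\frac12t^\top At-\frac1{12}(t^\top\theta)^4+O(\|t\|^6)\Big\}.
\]
Apart from $-(t^\top\theta)^4/12$, the quartic terms of this function are multiples of $(t^\top At)^2$, $(t^\top\eta)^2t^\top At$ and $(t^\top\eta)^4$. Hence
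\begin{equation}\label{mean}
\|\E\chi_w(x)-2\ip w\theta^3\theta\|\le C\alpha^2 .
\end{equation}

Every one-dimensional projection of $\chi_w(x)$ has fourth moment at most $C$. Let $\zeta_j$ be the centered average over batch $j$, and condition on $w_j$. For large $p$, $M_j\ge cp\,2^{-j}\alpha^{-2}\ge p$ for all $j\le J$. Expanding the squares gives
\[
\E\|\zeta_j\|^2\le\frac{Cp}{M_j},\qquad
\mathrm{Var}\|\zeta_j\|^2\le C\Big(\frac{p^2}{M_j^3}+\frac p{M_j^2}\Big),\qquad
\frac{\mathrm{Var}\ip{\zeta_j}\theta}{\|\theta\|^2}\le\frac C{M_j}.
\]
Suppose $r_j\ge\sqrt{K\alpha}$. Then $\alpha^2=o(r_j^3)$. We apply (\ref{mean}) and Chebyshev's inequality. Except with probability $C/p+C/(M_jr_j^6)$, the batch average has component at least $cr_j^3$ along $\theta/\|\theta\|$, and its orthogonal component has norm at most $C2^{j/2}\alpha$. On this event,
\begin{equation}\label{growth}
\frac{r_{j+1}}{\sqrt{1-r_{j+1}^2}}\ge\frac{2c'r_j^3}{2^{j/2}\alpha},\qquad\text{so}\qquad
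r_{j+1}\ge\min\Big\{\frac12,\ \frac{c'r_j^3}{2^{j/2}\alpha}\Big\}.
\end{equation}

Take $K=4/c'$. Since $2^{J/2}\alpha\to0$, induction in (\ref{growth}) gives
\[
r_j\ge\min\{1/2,\ 2^{j^2}\sqrt{K\alpha}\},\qquad j\le J .
\]
The failure probabilities add up to $O\{J/p+1/(m\alpha^3)+2^J/m\}$, which tends to zero because $m\alpha^3\asymp n$. The choice of $J$ gives $r_J\ge1/2$. The first inequality in (\ref{growth}) then gives $r_{J+1}\to1$ in probability.

The Fisher discriminant of $x$ is a positive multiple of $(\bI+A)^{-1}\theta$, which proves (i). For $w=w_{J+1}$, the error of $\mathrm{sign}(w^\top x)$ is
\[
\frac12\sum_\pm\Phi\Big(-\frac{\ip w\theta\pm\ip w\eta}{\{w^\top(\bI+A)w-\ip w\theta^2\}^{1/2}}\Big).
\]
The numerators are $\sqrt\tau+o_P(1)$, and the squared denominator is $1-\tau+o_P(1)$. So the error is $\Phi(-\sqrt{\tau/(1-\tau)})+o_P(1)$, uniformly over $\tau\in[\tau_0,1)$. Since $\tau/(1-\tau)=\gamma/4$, this proves (ii).\hfill$\blacksquare$

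\end{document}
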